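# Common Belief and Iterated Weak Dominance: Two Impossibility Theorems and a Monotonic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** True common belief of a monotonic notion of rationality characterizes the corresponding iterated elimination of strategies. Weak dominance is not monotonic, and we ask whether some other notion can take its place.

The answer is negative for every condition in which a player uses only her own payoffs and describes the players by their strategies and a bounded number of labels. In some finite two-player game, common belief of such a condition either predicts no strategy for a player or predicts one that every order of elimination removes. For simultaneous elimination the answer stays negative for all finite nestings of least and greatest fixpoints on sets of strategies, provided each operation uses one player's payoffs and ignores the names of strategies.

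The answer is positive once rationality also constrains how a player *ranks* her opponents' mistakes. We give a monotonic condition of this kind that characterizes global, transfinite elimination for any optimality property in arbitrary games. For finite games it characterizes iterated admissibility by ordinary common belief in finite lexicographic type structures, with no richness assumption.

## 1 Introduction

### 1.1 Contributions

Apt and Zvesper [2] derived from Tarski's Fixpoint Theorem an epistemic foundation for every elimination procedure based on a monotonic optimality property. Their method also reaches the customary, non-monotonic form of strict dominance, by substituting a monotonic property for it. They found no substitute for weak dominance, and showed that the obvious candidates fail.

This leaves open whether the candidates are at fault or the method. Is there *any* notion of rationality whose true common belief is possible in every finite game and implies iterated weak dominance? We prove three results.

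1. **Common belief with few labels does not suffice** (Theorem 1). Let a state assign to each player a strategy and a label, such as "rational", or "cautious and believes the opponent rational". Let a player's rationality be an arbitrary condition on her own payoffs, her labelled strategy, her beliefs about the opponent's labelled strategy, and the labelled strategies present in the model. Suppose the number of labels is bounded, or is $o(\log\log m)$ in games with $m$ strategies. Then in some two-player game with an outside option, the theory predicts nothing for player 1 or predicts a strategy that *every* order of elimination removes.

2. **Nested fixpoints do not suffice** (Theorem 2). Consider a finite expression built from least and greatest fixpoints of monotonic operations on sets of strategies. Each operation may be arbitrary, provided it uses one player's payoffs and is invariant under renaming strategies. No such expression always selects a non-empty set of player 1's strategies that survive simultaneous iterated weak dominance. This remains so if a fixed number of non-monotonic steps is allowed.

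3. **Rankings suffice** (Theorem 3). Let each player rank the opponents' strategies by plausibility. Call a mistake graver if it remains a mistake against a larger set of plausible strategies. Require each player to avoid mistakes, to find graver mistakes less plausible, and to find equally grave ones equally plausible. This requirement is monotonic and mentions no rounds of elimination. Its true common belief characterizes the global elimination procedure of [2], in arbitrary games and for every optimality property, monotonic or not.

So the obstacle is not the use of monotonic reasoning, but how little that reasoning is usually about. Section 5 applies the third result to iterated admissibility and to extensive-form rationalizability.

### 1.2 Connections

Earlier negative results concern particular conditions. Samuelson [23] treats common knowledge of admissibility, and [2] treats weak dominance and best responses. Brandenburger, Friedenberg and Keisler [9] treat common assumption of rationality in complete continuous type structures. Theorems 1 and 2 instead quantify over the conditions.

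The foundations of iterated admissibility in [5, 9, 10, 17] use a rich type structure and one level of reasoning per round, as does the foundation of forward induction in [7]. Across arbitrary structures, the conditions of [9, 10] yield all self-admissible sets. Halpern and Pass [16] replace richness by a modality that quantifies over all structures. Corollary 1 needs neither device.

Ranking strategies by their round of elimination goes back to Stahl [24] and Battigalli [6]; see also the likelihood orderings of Asheim and Perea [4]. In Theorem 3 that ranking is derived rather than postulated. The condition is modelled on Asheim's respect of preferences [3], which yields proper rationalizability. The proof adapts the idea of stage comparison [20], used in [15, 18] to express inflationary inductions by monotonic ones. The relevance of inflationary fixpoints to games was noted by van Benthem [8].

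Theorem 1 rests on a lower bound of Raz and Spieker [22]. Conitzer and Sandholm [11] studied the communication needed to decide whether a game is dominance solvable. We need a bound for a different task, certifying that a given strategy survives, in games where the answer does not depend on the order.

In Theorem 2, the use of a race between inductions comes from [12], and the cutting and rejoining of paths is in the tradition of [14]. The additional difficulty is that our operations need not be definable in any logic. They may count, for instance.

## 2 Preliminaries

### 2.1 Strategic Games and Elimination

A **game** is a tuple $H=(H_1,\dots,H_n,p_1,\dots,p_n)$, with $n\ge2$, non-empty disjoint strategy sets $H_i$ and real payoff functions $p_i$. Let $\Sigma:=\bigcup_iH_i$. A **restriction** is a set $G\subseteq\Sigma$. We write $G_i:=G\cap H_i$ and $G_{-i}:=\prod_{j\ne i}G_j$.

An **optimality property** $\phi_i(x,A,S)$ relates a strategy $x\in H_i$, a set $A\subseteq H_i$ of alternatives and a set $S\subseteq H_{-i}$. The property $wd_i(x,A,S)$ says that no member of $A$ **weakly dominates** $x$ against $S$, that is, does at least as well throughout $S$ and better somewhere in $S$. In finite games, $mwd_i$ says the same of mixtures over $A$.

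As in [2], the global and local operators are
$$T_\phi(G)_i:=\{x\in G_i\mid\phi_i(x,H_i,G_{-i})\},\qquad U_\phi(G)_i:=\{x\in G_i\mid\phi_i(x,G_i,G_{-i})\}.$$
We iterate them from $\Sigma$, taking intersections at limit ordinals, and denote the outcomes by $T_\phi^\infty$ and $U_\phi^\infty$. In finite games $T_{wd}^\infty=U_{wd}^\infty$ and $T_{mwd}^\infty=U_{mwd}^\infty$ [1, Lemma 3]. The members of $U_{mwd}^\infty$ are the **iteratively admissible** strategies.

An **elimination order** for a finite game repeatedly removes some strategies that are weakly dominated in the current restriction, until none is left. Unless stated otherwise, Sections 2.4 and 3 apply to both pure and mixed dominance, and $U^\infty$ stands for either $U_{wd}^\infty$ or $U_{mwd}^\infty$.

### 2.2 Belief Models

Given sets $L_i$ of **labels**, the **labelled strategies** of player $i$ form the set $\Lambda_i:=H_i\times L_i$. A **belief model** consists of a non-empty set $\Omega$ of states, maps $\bar\lambda_i:\Omega\to\Lambda_i$, and non-empty sets $P_i(\omega)\subseteq\Omega$ such that $\omega'\in P_i(\omega)$ implies $P_i(\omega')=P_i(\omega)$. It is a **knowledge model** if always $\omega\in P_i(\omega)$. The models of [2] have one label.

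What player $i$ considers possible at $\omega$ is described by
$$Q_i(\omega):=\prod_{j\neq i}\bar\lambda_j(P_i(\omega)).$$

For $E\subseteq\Omega$, let $BE:=\{\omega\mid P_i(\omega)\subseteq E\text{ for all }i\}$ and $B^*E:=\bigcap_{k\ge1}B^kE$. Call $E$ **evident** if $E\subseteq BE$. Given a notion of rationality, $\mathbf{RAT}$ is the set of states at which all players are rational. **True common belief of rationality** is the event
$$\mathbf{CB}:=\mathbf{RAT}\cap B^*\mathbf{RAT}.$$
It is the largest evident subset of $\mathbf{RAT}$.

In every model that we construct, each player knows her own labelled strategy. So nothing below changes if this is made a requirement.

### 2.3 Tools

By Tarski's Fixpoint Theorem, a monotonic map $F$ on a powerset has a greatest fixpoint $\nu F=\bigcup\{X\mid X\subseteq F(X)\}$ and a least fixpoint $\mu F=\bigcap\{X\mid F(X)\subseteq X\}$. We use two further results. The first is the nondeterministic communication bound of [22].

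**Raz–Spieker Theorem.** *There is $\delta>0$ such that the following holds for all large $m$. Consider the pairs $(M_1,M_2)$ of perfect matchings between two fixed $m$-element sets. The set of pairs whose union is a Hamiltonian cycle is not a union of fewer than $2^{\delta m\log\log m}$ product sets.*

The second concerns monadic second-order logic (MSO); see [19, Chapter 7]. Two structures are $\equiv_d$-equivalent if they satisfy the same MSO sentences of quantifier rank at most $d$.

**Composition Theorem.** *For a fixed finite relational signature, $\equiv_d$ has finitely many classes. It is preserved by disjoint unions and, for words viewed as labelled linear orders, by concatenation.*

### 2.4 Graph Games

Let $\Gamma$ be a finite directed bipartite graph on a set $R$ of **rows** and a set $C$ of **columns**. Assume that all in-degrees and out-degrees are at most one, and that a distinguished column $z$ has no successor.

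In the **graph game** $H(\Gamma)$, player 1 chooses a row or an outside option $o\notin R$, and player 2 chooses a column. The payoffs are $p_1(o,c)=1$, $p_2(o,c)=0$, and
$$p_1(r,c)=\begin{cases}0&\text{if }c=z,\\3&\text{if }c\to r,\\2&\text{otherwise,}\end{cases}\qquad p_2(r,c)=\begin{cases}1&\text{if }r\to c,\\0&\text{otherwise.}\end{cases}$$
Thus $p_i$ depends only on the arcs that end in $H_i$. The following facts hold for every restriction $G$.

- **(F1)** A vertex with a predecessor in $G$ is not weakly dominated in $G$, since it is the unique best response to that predecessor. Likewise, $o$ is not weakly dominated if $z\in G$.
- **(F2)** If $G$ contains both ends of an arc $c\to r$, then $r$ weakly dominates every row without a predecessor in $G$. If $G$ contains both ends of an arc $r\to c$, then $c$ weakly dominates every column without a predecessor in $G$.
- **(F3)** If $G_2\neq\emptyset$ and $z\notin G$, then every row strictly dominates $o$. If $G_2=\{z\}$, then $o$ strictly dominates every row.

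## 3 Two Impossibility Theorems

All games in this section are finite and have two players.

### 3.1 Common Belief

Fix strategy sets $H_1,H_2$. A **theory** for them specifies, for each player $i$:

- a finite set $L_i$ of labels, some of which are **designated**;
- a predicate $\psi_i(p_i,\lambda,Q,X)$, where $\lambda\in\Lambda_i$, $Q\subseteq\Lambda_{-i}$, and $X=(X_1,X_2)$ with $X_j\subseteq\Lambda_j$.

Given the payoffs and a belief model, player $i$ is rational at $\omega$ if
$$\psi_i\bigl(p_i,\ \bar\lambda_i(\omega),\ Q_i(\omega),\ (\bar\lambda_1(\Omega),\bar\lambda_2(\Omega))\bigr)$$
holds. The theory **predicts** a strategy if, in some belief model, it is played with a designated label at a state in $\mathbf{CB}$.

The predicates need not be monotonic, computable or invariant under renaming. Their last argument allows requirements such as "consider possible every strategy that carries a given label somewhere in the model".

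Labels can record which of finitely many events hold for a player, and $\psi_i$ can check that the record agrees with her strategy, payoffs and beliefs. In this way a player can reason about the opponent's rationality, and hence indirectly about his payoffs.

For *strict* dominance one label is enough. The best response property gives a theory that always predicts something, and predicts only strategies that survive iterated strict dominance [2].

**Theorem 1.** *There is $\gamma>0$ such that the following holds for all large $m$. Take any theory for strategy sets of sizes $m+1$ and $m$ with at most $\gamma\log\log m$ labels per player. Then in some graph game on these sets, the theory either predicts no strategy of player 1, or predicts a strategy of player 1 that is removed by every elimination order.*

We first show that every prediction has a short certificate which the two players can check separately.

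**Lemma 1.** *A strategy $x\in H_1$ is predicted iff there are non-empty sets $Y_j\subseteq X_j\subseteq\Lambda_j$, $j=1,2$, such that $x$ occurs in $Y_1$ with a designated label and, for $i=1,2$,*
$$\text{each }\lambda\in Y_i\text{ satisfies }\psi_i(p_i,\lambda,Q_\lambda,X)\text{ for some non-empty }Q_\lambda\subseteq Y_{-i}.\tag{$*_i$}$$

**Proof.** Given a model witnessing the prediction, put $X_j:=\bar\lambda_j(\Omega)$ and $Y_j:=\bar\lambda_j(\mathbf{CB})$. Then $(*_i)$ holds because $\mathbf{CB}$ is an evident subset of $\mathbf{RAT}$.

Conversely, let $\Omega:=X_1\times X_2$, with the projections as the maps $\bar\lambda_i$. Put $Q_\lambda:=X_{-i}$ for $\lambda\in X_i\setminus Y_i$, and let $P_i(\lambda_i,\lambda_{-i}):=\{\lambda_i\}\times Q_{\lambda_i}$. This is a belief model in which $Y_1\times Y_2$ is an evident subset of $\mathbf{RAT}$. □

Richer beliefs about labelled strategies add nothing. Suppose a condition refers to a probability, a lexicographic probability system or a set of priors on $\Lambda_{-i}$. Let $\psi_i$ say that some such belief concentrated on $Q$ meets the condition. The same two constructions, with labelled strategies serving as types, show that true common certainty of the condition has the same certificates.

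Now let $|R|=|C|=m\geq2$, fix $z\in C$, and let $M_1,M_2$ be perfect matchings between $R$ and $C$. Direct $M_1$ from columns to rows and $M_2$ from rows to columns, and delete the arc leaving $z$. The resulting graph consists of a path ending in $z$ and possibly some cycles. It has no cycle iff $M_1\cup M_2$ is a Hamiltonian cycle. Denote its game by $H(M_1,M_2)$.

**Lemma 2.** *Let $G$ be the result of any elimination order for $H(M_1,M_2)$. If $M_1\cup M_2$ is a Hamiltonian cycle, then $G_1=\{o\}$. Otherwise $o\notin G$.*

**Proof.** By (F1) and induction, every restriction reached is closed under successors, contains all cycles, and contains $o$ if it contains $z$. Both its components are non-empty, since in a finite game each player has an undominated strategy.

Suppose $G$ contains a row. It then contains that row's successor, so by (F2) every column in $G$ has a predecessor in $G$. By (F3), $G_2\ne\{z\}$. Hence $G$ contains a column other than $z$, together with its successor. By (F2), every row in $G$ also has a predecessor in $G$.

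It follows that $G$ contains no vertex of the path, since the earliest such vertex would lack a predecessor. In particular $z\notin G$, and (F3) gives $o\notin G$.

If the graph has no cycle, all rows lie on the path, so $G$ contains no row and $G_1=\{o\}$. If it has a cycle, then $G$ contains a row and $o\notin G$. □

**Proof of Theorem 1.** Suppose a theory with at most $K$ labels per player avoids both failures in all the games $H(M_1,M_2)$. By Lemma 2, it predicts $o$ exactly when $M_1\cup M_2$ is a Hamiltonian cycle.

Consider the pairs $(X,Y)$ with $\emptyset\ne Y_j\subseteq X_j\subseteq\Lambda_j$ in which $Y_1$ contains $o$ with a designated label. There are at most $3^{K(2m+1)}$ of them. For a fixed pair, condition $(*_i)$ depends only on $p_i$, hence only on $M_i$. So the pairs of matchings satisfying both $(*_1)$ and $(*_2)$ form a product set.

By Lemma 1, the union of these product sets is exactly the set of Hamiltonian pairs. The Raz–Spieker Theorem gives
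$$3^{K(2m+1)}\ge2^{\delta m\log\log m}.$$
Therefore $K>(\delta/5)\log\log m$, and we take $\gamma:=\delta/5$. □

**Note 1.** View $H(M_1,M_2)$ as an extensive game in which player 1 takes $o$ or enters a simultaneous-move subgame. For mixed dominance, Lemma 2 survives all small perturbations of the terminal payoffs.

Indeed, (F1) and (F3) rest on strict inequalities, and both uses of (F2) can be made strict. A column without a predecessor in $G$ is strictly worse than the uniform mixture on $G_2$ against every row in $G$. A row without a predecessor is strictly worse against $G_2$ than the uniform mixture on $G\cap R$, with a small weight moved to $o$ if $z\in G$.

So Theorem 1 does not depend on ties between terminal payoffs. The same inequalities prove Lemma 2, and hence Theorem 1, with extensive-form rationalizability (recalled in Section 5) in place of an elimination order.

### 3.2 Nested Fixpoints

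A theory as above corresponds to a single greatest fixpoint. One might also reason about what is *incompatible* with common belief of a hypothesis, and nest such arguments. We now allow this.

Fix a number $k$. An **operation of player $i$**, of arity $h\ge0$, assigns to every game a function $O(X;Z)\subseteq\Sigma$. Its arguments $X=(X_1,\dots,X_h)$ and parameters $Z=(Z_1,\dots,Z_k)$ are subsets of $\Sigma$, and tuples are ordered componentwise. We require:

- $O$ is monotonic in $X$, while its dependence on $Z$ is unrestricted;
- if $f$ is a bijection between the strategies of two games that preserves their owners and the payoff $p_i$, then $O(fX;fZ)=fO(X;Z)$.

The second requirement says that $O$ uses neither the other player's payoffs nor the names of strategies.

**Terms** are built from set variables by applying operations of either player and by forming fixpoints $\mu V.t$ and $\nu V.t$. All operations in a term receive the same parameters. A closed term $t$ has a value $t(Z)\subseteq\Sigma$ in each game, and we put
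$$\mathrm{Sol}_t(H):=\bigcup_Z t(Z).$$

For the monotonic properties treated in the applications of [2], $T_\phi^\infty$ is the value of a term $\nu V.(O_1(V)\cup O_2(V))$. The complement of a closed term is again given by a closed term: dualize the operations and exchange $\mu$ and $\nu$.

Terms can also use earlier conclusions non-monotonically. Consider the operation with value $\Sigma$ if $Z_1\subseteq X_1$ and $\Sigma\setminus Z_1\subseteq X_2$, and value $\emptyset$ otherwise. Applied to a closed term and its complement, it tests whether $Z_1$ equals the value of that term. Intersecting with such tests allows any fixed number of non-monotonic steps.

**Theorem 2.** *There is no closed term $t$ such that in every graph game $H$*
$$\emptyset\neq\mathrm{Sol}_t(H)\cap H_1\subseteq U^\infty.$$

The proof replaces the operations by definable approximations, and then rearranges the graph in a way that they cannot detect. We need three lemmas. The first provides the games.

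**Lemma 3.** *Let $\Gamma$ be a disjoint union of paths, each starting at a row and ending at a column. Let the path ending in $z$ have $\ell+2$ vertices.*

*(i) If every other path has at most $\ell$ vertices, then $U^\infty=\{o,z\}$.*

*(ii) If some path has at least $\ell+4$ vertices, then $o\notin U^\infty$.*

**Proof.** As long as some path has at least three vertices left, arcs in both directions are present. By (F1) and (F2), a round then removes from each surviving path exactly its first remaining vertex, and it keeps $o$ if $z$ is present.

In case (i), after $\ell$ rounds only $o$, $z$ and the predecessor of $z$ remain. The next round removes that row, by (F3). In case (ii), after $\ell+2$ rounds $z$ is gone, while a row and a column remain. Then (F3) removes $o$. □

The second lemma shows that a lower bound on a term depends on each operation only along a chain. Distinct occurrences of an operation are treated separately.

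**Lemma 4.** *Fix a game, parameters $Z$, a term $t$, and a chain $\mathcal K$ of valuations of its free variables. To each occurrence $O$ of an operation in $t$ one can assign a chain $\mathcal K_O$ of argument tuples, with the following property. If each $O$ is replaced by a monotonic function $O'$ with $O'\supseteq O$ on $\mathcal K_O$, then the resulting expression $t'$ satisfies $t'\supseteq t$ on $\mathcal K$.*

**Proof.** We use induction on $t$. The case of a variable is trivial.

If $t=O(t_1,\dots,t_h)$, apply the induction hypothesis to each $t_j$, and let $\mathcal K_O:=\{(t_1(v),\dots,t_h(v))\mid v\in\mathcal K\}$. By monotonicity this is a chain, and $t'(v)\supseteq O'(t_1(v),\dots,t_h(v))\supseteq t(v)$.

If $t=\nu V.e$, apply the hypothesis to $e$ and the chain $\{(t(v),v)\mid v\in\mathcal K\}$. Then $t(v)\subseteq e'(t(v),v)$, so $t(v)\subseteq t'(v)$ by Tarski's Theorem.

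If $t=\mu V.e$, list $\mathcal K$ as $v_1\subseteq\dots\subseteq v_q$. Put $A_0:=\emptyset$ and $A_j:=t(v_j)$. As in [13], start each iteration where the previous one stopped. Since $A_{j-1}\subseteq e(A_{j-1},v_j)$ and $A_{j-1}\subseteq A_j$, iterating $e(\cdot,v_j)$ from $A_{j-1}$ gives an increasing sequence ending in $A_j$. The pairs $(A,v_j)$, for all $j$ and all $A$ in the $j$th sequence, form a single chain. Apply the hypothesis to $e$ and this chain.

We show $A_j\subseteq t'(v_j)$ by induction on $j$. The starting set $A_{j-1}$ lies in $t'(v_j)$, trivially if $j=1$ and by monotonicity of $t'$ otherwise. If a member $A$ of the $j$th sequence lies in $t'(v_j)$, so does the next one, because
$$e(A,v_j)\subseteq e'(A,v_j)\subseteq e'(t'(v_j),v_j)=t'(v_j).\qquad\square$$

The third lemma shows that, along a chain, boundedly many sets describe an operation.

Fix a graph game and parameters $Z$. The **colour** of a strategy records its membership in each $Z_j$, and whether it is $o$, $z$, a row or another column. Partition $\Sigma$ into **$i$-blocks**: the two ends of each arc ending in $H_i$ form a block, and each remaining strategy forms a block by itself.

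Two $i$-blocks are **alike** if there is a colour-preserving bijection between them. This bijection is unique, and we use it to identify their subsets. A colour-preserving bijection between graph games that maps $i$-blocks onto $i$-blocks preserves $p_i$ and $Z$. In particular, so does the exchange of two alike $i$-blocks.

Let $O$ be an operation of player $i$ of arity $h$. A **pattern** $\rho$ consists of a class of alike $i$-blocks, an $h$-tuple $I_\rho$ of subsets of such a block, and a further subset $J_\rho$. The number of possible patterns is bounded in terms of $h$ and $k$. We say that $\rho$ **occurs at** $X$ if some block $\beta$ of its class satisfies
$$X\cap\beta=I_\rho\quad\text{and}\quad O(X;Z)\cap\beta=J_\rho.$$

Given a set $\Pi$ of patterns and tuples $(X^\rho)_{\rho\in\Pi}$, define $O'(X)$ as follows. For each $\rho\in\Pi$ and each block $\beta$ of its class, put the copy of $J_\rho$ in $\beta$ into $O'(X)$ whenever
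$$X^\rho\subseteq X\quad\text{and}\quad X^\rho\cap\beta\subseteq I_\rho\subseteq X\cap\beta.\tag{1}$$
The function $O'$ is monotonic. It is first-order definable from the graph, the colours and the sets in the tuples $X^\rho$, by a formula that depends only on $i$ and $\Pi$.

**Lemma 5.**

*(i) If each $\rho\in\Pi$ occurs at $X^\rho$, then $O'(X)\subseteq O(X;Z)$ for all $X$.*

*(ii) For every chain $\mathcal K$ of argument tuples there is a family as in (i) with $O'=O$ on $\mathcal K$.*

**Proof.** (i) Suppose (1) holds. Let $\beta_0$ witness that $\rho$ occurs at $X^\rho$, and let $f$ exchange $\beta$ and $\beta_0$. On $\beta$, the tuple $fX^\rho$ equals $I_\rho\subseteq X\cap\beta$. On $\beta_0$, it is a copy of $X^\rho\cap\beta$, so it is contained in $I_\rho=X^\rho\cap\beta_0\subseteq X\cap\beta_0$. Elsewhere it equals $X^\rho$. Hence $fX^\rho\subseteq X$, and
$$O(X;Z)\supseteq O(fX^\rho;Z)=fO(X^\rho;Z).$$
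The last set contains the copy of $J_\rho$ in $\beta$.

(ii) Let $\Pi$ consist of the patterns that occur at some member of $\mathcal K$, and let $X^\rho$ be the least member at which $\rho$ occurs. Take $X\in\mathcal K$ and a block $\beta$, and let $\rho$ be the pattern that $\beta$ displays at $X$. Then $X^\rho\subseteq X$ and $I_\rho=X\cap\beta$, so (1) holds. Thus $O'(X)\supseteq O(X;Z)\cap\beta$ for every $\beta$. The reverse inclusion is (i). □

**Proof of Theorem 2.** Suppose such a term $t$ exists. We first choose constants that depend only on $t$.

Suppose we are given a graph game consisting of paths, parameters $Z$, and a family $(X^\rho)_{\rho\in\Pi}$ for each occurrence of an operation in $t$. Give each strategy a **letter** recording its colour and its membership in all sets of these families. The letters come from a finite alphabet $\mathcal A$ that depends only on $t$. The game thereby becomes a disjoint union of words, with $o$ as a one-letter word.

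Let $t'$ result from $t$ by replacing each $O$ with $O'$. By Tarski's formulas, "$o\in t'$" is expressed by an MSO sentence about this union. The sentence depends only on the sets $\Pi$, for which there are finitely many choices. Let $d$ bound the quantifier ranks of all these sentences, and let $N$ be the number of $\equiv_d$-classes of words over $\mathcal A$. Put $\ell:=4(N|\mathcal A|+2)$.

Let $\Gamma$ consist of a path with $\ell+2$ vertices ending in $z$, and $|\mathcal A|^\ell+1$ further paths with $\ell$ vertices each, all starting at rows. By Lemma 3(i) and the assumption on $t$, we have $o\in t(Z)$ for some $Z$. Lemmas 4 and 5(ii) provide families such that $o\in t'$ and each $\rho\in\Pi$ occurs at $X^\rho$.

Two of the further paths carry the same word. This word has $N|\mathcal A|+1$ non-empty proper prefixes of length divisible by four. So it can be written as $uvw$, where the lengths of $u,v,w$ are positive multiples of four, $u\equiv_d uv$, and $u$ and $v$ end in the same letter.

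Replace these two paths by paths carrying the words
$$uw\quad\text{and}\quad uvvw.$$
This gives a new graph game $\tilde H$, whose letters determine new parameters $\tilde Z$ and new families.

Both new words are $\equiv_d$-equivalent to $uvw$. By the Composition Theorem, $o\in t'$ holds in $\tilde H$ as well.

Since $u$ and $v$ end in the same letter, every letter and every pair of consecutive letters occurs as often as before. So for each $i$ there is a letter-preserving bijection from the old game to $\tilde H$ that maps $i$-blocks onto $i$-blocks. It preserves $p_i$ and therefore commutes with the operations of player $i$. Consequently each $\rho\in\Pi$ still occurs at the corresponding tuple $X^\rho$ in $\tilde H$.

By Lemma 5(i), in $\tilde H$ each $O'$ is contained in the corresponding $O$. Hence $o\in t'\subseteq t(\tilde Z)\subseteq\mathrm{Sol}_t(\tilde H)$. But $uvvw$ has at least $\ell+4$ letters, so $o\notin U^\infty$ in $\tilde H$ by Lemma 3(ii). This is a contradiction. □

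## 4 A Monotonic Characterization

Now let $H$ be an arbitrary game with $n$ players, and let $\phi=(\phi_1,\dots,\phi_n)$ be arbitrary optimality properties. Say that $x\in H_i$ **fails against** $S\subseteq H_{-i}$ if $\phi_i(x,H_i,S)$ is false.

We adopt the convention that nothing fails against $\emptyset$, as is the case for weak dominance. This affects the elimination only after some player has lost all her strategies, so it does not change the set of surviving joint strategies.

A **ranking** of player $i$ is a total preorder $\preceq$ on $H_{-i}$, where $b\preceq a$ means that $a$ is at least as plausible as $b$. Its **spheres** are its non-empty upward closed sets. They form a chain with largest element $H_{-i}$. A strategy of player $i$ is a **mistake** if it fails against some sphere.

Given a ranking of player $k$, a strategy $y\in H_k$ and any $x\in\Sigma$, write $y\trianglelefteq x$ if $y$ fails against a sphere $S$ such that:

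- if $x\in H_k$, then $x$ fails against no sphere properly containing $S$;
- if $x\notin H_k$, then $x$ is a component of some element of $S$.

We read this as "$y$ is a mistake, at least as grave as $x$". The second clause compares different players: $y$ can be seen to be a mistake without dismissing $x$. It is not needed when $n=2$.

Given rankings of all the opponents of $i$, extend the relation to $a,b\in H_{-i}$. Put $b\trianglelefteq a$ if for each $j\neq i$ there is $k\ne i$ with $b_k\trianglelefteq a_j$. Put $b\vartriangleleft a$ if $b\trianglelefteq a$ but not $a\trianglelefteq b$.

A ranking $\preceq$ of player $i$ **respects** a set $Q$ of profiles of opponents' rankings if for all $a,b\in H_{-i}$:

- **(R1)** if $b\trianglelefteq a$ under every profile in $Q$, then $b\preceq a$;
- **(R2)** if $b\vartriangleleft a$ under every profile in $Q$, then $b\prec a$.

Take the rankings as labels. Player $i$ is **$\phi^\sharp$-rational** at $\omega$ if her strategy is not a mistake under her ranking, and her ranking respects the set of ranking profiles in $Q_i(\omega)$.

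Enlarging $Q$ only weakens (R1) and (R2). So $\phi^\sharp$-rationality is monotonic in the sense of [2], whatever $\phi$ is.

**Theorem 3.** *Let $H$ be any game and $\phi$ any sequence of optimality properties. Let $\mathbf{CB}$ refer to $\phi^\sharp$-rationality.*

*(i) In every belief model, all strategies played at states in $\mathbf{CB}$ belong to $T_\phi^\infty$.*

*(ii) If some joint strategy survives in $T_\phi^\infty$, then there is a knowledge model with $\mathbf{CB}=\Omega$ in which exactly the surviving joint strategies are played.*

Write $W^\alpha:=T_\phi^\alpha$. Let $\operatorname{rk}(x)$ be the ordinal $\alpha$ with $x\in W^\alpha\setminus W^{\alpha+1}$, or $\infty$ if there is none. Thus a strategy $x\in H_i$ of ordinal rank $\alpha$ fails against $W^\alpha_{-i}$, and $x$ never fails against $W^\beta_{-i}$ for $\beta<\operatorname{rk}(x)$.

For $a\in H_{-i}$ let $\operatorname{rk}(a):=\min_{j\neq i}\operatorname{rk}(a_j)$, so that $W^\alpha_{-i}=\{a\mid\operatorname{rk}(a)\ge\alpha\}$. For each ordinal $\alpha$ consider two properties of a ranking:
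$$(A_\alpha)\quad\operatorname{rk}(b)=\alpha\le\operatorname{rk}(a)\ \text{ implies }\ b\preceq a,$$
$$(B_\alpha)\quad\operatorname{rk}(b)=\alpha<\operatorname{rk}(a)\ \text{ implies }\ b\prec a.$$

**Lemma 6.** *Let a ranking of player $k$ satisfy $(A_\beta)$ and $(B_\beta)$ for all $\beta<\alpha$. Let $y\in H_k$ and $x\in\Sigma$.*

*(i) If $W^\alpha_{-k}$ is non-empty, it is a sphere. Every sphere not contained in it equals $W^\beta_{-k}$ for some $\beta<\alpha$.*

*(ii) If $\operatorname{rk}(y)=\alpha\le\operatorname{rk}(x)$, then $y\trianglelefteq x$.*

*(iii) If the ranking also satisfies $(A_\alpha)$ and $\operatorname{rk}(x)=\alpha<\operatorname{rk}(y)$, then $y\trianglelefteq x$ is false.*

**Proof.** (i) By the properties $(B_\beta)$, the set $W^\alpha_{-k}$ is upward closed. If the least rank in a sphere $S$ is $\beta<\alpha$, then $S\subseteq W^\beta_{-k}$, and $(A_\beta)$ gives equality.

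(ii) The strategy $y$ fails against $S:=W^\alpha_{-k}$, so $S$ is non-empty and is a sphere. Suppose $x\in H_k$. By (i), every larger sphere is $W^\beta_{-k}$ with $\beta<\alpha$, and $x$ does not fail against it. Suppose $x\notin H_k$. Then $x$ is a component of an element of $S$, because $S$ is a non-empty product and $x\in W^\alpha$.

(iii) Let $y$ fail against a sphere $S$. Since $y$ fails against no $W^\beta_{-k}$ with $\beta\le\alpha$, part (i) gives $S\subsetneq W^\alpha_{-k}$. If $x\in H_k$, then $x$ fails against the larger sphere $W^\alpha_{-k}$. If $x\notin H_k$ were a component of some $b\in S$, then $\operatorname{rk}(b)=\alpha$, and $(A_\alpha)$ would give $W^\alpha_{-k}\subseteq S$. So $S$ does not witness $y\trianglelefteq x$. □

Define the **canonical** ranking of each player by $b\preceq a$ iff $\operatorname{rk}(b)\le\operatorname{rk}(a)$.

**Lemma 7.**

*(i) For each $i$, let $\mathcal F_i$ be a set of rankings of player $i$, each of which respects $\prod_{j\ne i}\mathcal F_j$. Then every non-empty $W^\alpha_{-i}$ is a sphere of every ranking in $\mathcal F_i$.*

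*(ii) Each canonical ranking respects the profile of the opponents' canonical rankings. Under a canonical ranking, no strategy of rank $\infty$ is a mistake.*

**Proof.** (i) We prove $(A_\alpha)$ and $(B_\alpha)$ for all rankings in all the sets $\mathcal F_i$, by transfinite induction. The claim then follows from Lemma 6(i). Assume both properties hold below $\alpha$.

Let $\operatorname{rk}(b)=\alpha\le\operatorname{rk}(a)$, and choose a component $b_k$ of rank $\alpha$. By Lemma 6(ii), $b_k\trianglelefteq a_j$ for every $j\neq i$ and every ranking in $\mathcal F_k$. So $b\trianglelefteq a$ under every profile, and (R1) gives $b\preceq a$. This establishes $(A_\alpha)$ for all players.

Now let $\operatorname{rk}(b)=\alpha<\operatorname{rk}(a)$, with $b_k$ as before. Since $(A_\alpha)$ is available, Lemma 6(iii) shows that $a_j\trianglelefteq b_k$ is false for every $j\ne i$ and every ranking in $\mathcal F_j$. So $b\vartriangleleft a$ under every profile, and (R2) gives $b\prec a$.

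(ii) The spheres of player $i$'s canonical ranking are the non-empty sets $W^\alpha_{-i}$, so a strategy of rank $\infty$ is not a mistake. Canonical rankings satisfy all $(A_\alpha)$ and $(B_\alpha)$. By Lemma 6, therefore, $y\trianglelefteq x$ iff $\operatorname{rk}(y)\le\operatorname{rk}(x)$ and $\operatorname{rk}(y)\ne\infty$.

Taking components of least rank gives the same equivalence for elements of $H_{-i}$. Thus $b\trianglelefteq a$ implies $\operatorname{rk}(b)\le\operatorname{rk}(a)$, and $b\vartriangleleft a$ implies $\operatorname{rk}(b)<\operatorname{rk}(a)$. These are (R1) and (R2). □

**Proof of Theorem 3.** (i) Let $\mathcal F_i$ be the set of rankings that player $i$ holds at states in $\mathbf{CB}$. Since $\mathbf{CB}$ is an evident subset of $\mathbf{RAT}$, each of them respects a subset of $\prod_{j\ne i}\mathcal F_j$. By monotonicity it respects the whole product. By Lemma 7(i), every strategy of player $i$ of ordinal rank is a mistake under every ranking in $\mathcal F_i$. So the strategies played on $\mathbf{CB}$ have rank $\infty$.

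(ii) Let the states be the surviving joint strategies, with every strategy labelled by its owner's canonical ranking. Let $P_i(\omega):=\{\omega'\mid\omega'_i=\omega_i\}$. This is a knowledge model, and $\mathbf{RAT}=\Omega$ by Lemma 7(ii). □

Conditions (R1) and (R2) depend on an opponent's ranking only through the relation $\trianglelefteq$ that it induces. We may therefore use that relation as the label, and let each player's predicate assert that she has a suitable ranking inducing it. For $wd$ and $mwd$ this predicate involves only her own payoffs.

In finite two-player games we thus obtain a theory in the sense of Section 3.1 which, by the proof above, predicts exactly $U^\infty$. Hence the bound on the number of labels in Theorem 1 cannot be dropped.

## 5 Applications

We first illustrate the condition on the Battle of the Sexes with an outside option.

| | $l$ | $r$ |
|---|---|---|
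| $o$ | 2, 2 | 2, 2 |
| $u$ | 3, 1 | 0, 0 |
| $d$ | 0, 0 | 1, 3 |

The set $\{o\}\times\{r\}$ is self-admissible, so the conditions of [9, 10] permit it in suitable type structures. Common belief of $mwd^\sharp$-rationality excludes it in every model.

Under any ranking of player 1, only $d$ fails against the largest sphere $\{l,r\}$. So player 2 must rank $d$ strictly below $o$ and $u$. Then $\{o,u\}$ is a sphere, $r$ is a mistake and $l$ is not. So player 1 must rank $r$ strictly below $l$, which makes $o$ a mistake.

We now state the result in the usual language of the literature on admissibility. Let $H$ be finite. A finite **lexicographic type structure** has finite sets $\Theta_i$ of types. It assigns to each $\theta\in\Theta_i$ a finite sequence of probability measures on $H_{-i}\times\Theta_{-i}$, called levels, whose supports may overlap.

- A strategy is a **best response** for $\theta$ if its vector of expected payoffs is lexicographically maximal.
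- The type **considers possible** whatever has positive probability at some level. It is **cautious** if it considers every $a\in H_{-i}$ possible.
- The ranking of $\theta$ has $b\preceq a$ iff $a$ first receives positive probability no later than $b$. Thus $b\prec a$ means that $a$ is infinitely more likely than $b$.
- The type **respects gravity** if, for $\phi=mwd$, its ranking respects the set of ranking profiles of the type profiles that it considers possible.

A property of types is **true common belief** for $\theta$ if it holds for $\theta$ and for every type reachable from $\theta$ by steps of considering possible.

**Corollary 1.** *Let $H$ be a finite game.*

*(i) In every finite lexicographic type structure, if caution and respect for gravity are true common belief for a type, then all its best responses are iteratively admissible.*

*(ii) There is a finite structure in which every type is cautious and respects gravity, and every iteratively admissible strategy is a best response for some type. Moreover, the first level of every type gives probability one to the opponents playing best responses.*

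**Proof.** (i) Let $\theta\in\Theta_i$ be such a type. Apply Lemma 7(i) to the rankings of $\theta$ and of the types reachable from it. Each $W^m_{-i}$ is then a sphere for $\theta$. So it is the union of the supports of the first few marginals of $\theta$ on $H_{-i}$.

Suppose a mixture weakly dominates $x$ against $W^m_{-i}$. It does at least as well as $x$ at each of those levels, and better at one of them. So it is lexicographically better than $x$, and $x$ is not a best response. Hence every best response lies in $T_{mwd}^\infty=U_{mwd}^\infty$.

(ii) Choose a finite $M$ with $W^M=T^\infty_{mwd}$, and let $\Theta_i:=W^M_i$. By [21, Lemma 4], a strategy is not weakly dominated by a mixture against a non-empty finite set $S$ iff it is a best response to a measure with support $S$. So for $x\in\Theta_i$ and $m\le M$ there is a measure $\pi_x^m$ with support $W^m_{-i}$ to which $x$ is a best response in $H_i$.

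Give type $x$ levels with marginals $\pi_x^M,\pi_x^{M-1},\dots,\pi_x^0$. At the first level, pair each $a\in W^M_{-i}$ with the type profile $a$. At the other levels, use any fixed type profile.

Every type is cautious and has the canonical ranking, so it respects gravity by Lemma 7(ii). The strategy $x$ is a best response for type $x$, which also gives the claim about first levels. □

Finally, consider a finite extensive game as in [7]. Let $\phi_i(x,H_i,S)$ say that $x$ is a sequential best response to some conditional probability system that gives $S$ probability one at every history consistent with $S$. Then $T_\phi^\infty$ is extensive-form rationalizability in the form defined there.

By Theorem 3, this form of forward induction is also characterized by true common belief of a monotonic condition, across all belief models. By Note 1, no theory in the sense of Section 3.1 with a bounded number of labels achieves this.
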